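# Feasible Iterates Can Force Exhaustive Search in Flexible Optimization with Correlated Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an operator learn to give its users more freedom than robust optimization allows, without ever making an offer that breaks its chance constraint? How many times would the users have to answer?

We study these questions for $n$ users who each pick the offered decision closest to a private ideal. The ideals are drawn afresh at every play from an unknown joint law. The benchmark is the best offer that meets the convex constraints with margin $\varepsilon$ and half of the allowed risk $\delta$. If intermediate offers may be infeasible, $O(n\delta^{-1}\log(1/\varepsilon))$ plays suffice. If they must be feasible, then for every fixed $n\ge3$ and $\delta\le1/25$ the worst-case number of plays has order $\varepsilon^{-(n-1)}$, up to one logarithmic factor. The lower bound covers randomized adaptive algorithms and uses a single two-sided linear constraint. A second example requires exponentially many plays in $n$ at a small fixed margin. Correlation is essential: for independent users, a number of feasible plays polynomial in $n$, $1/\delta$ and $\log(1/\varepsilon)$ suffices.

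## I. INTRODUCTION

The operator of a building or a distribution grid may prefer to give each user a range of decisions instead of a set point. Simonetto [1] formalized this as *flexible optimization*, following work on set-valued controllers [2]. The framework has since been used to compute operating envelopes in power networks [3].

Two formulations are given in [1]. The robust one protects against every combination of choices and can be very conservative. The stochastic one imposes a chance constraint on the choices that users actually make. Its primal-dual solver asks the users to play repeatedly, and its iterates need not be feasible. The Flex-O workflow of [1] replaces the users by a model and can restore feasibility with a guarding step, but that step returns to the robust feasible set.

We ask how far this trade-off can be improved. We would like a method that reaches the flexibility of the stochastic formulation, needs few plays, and makes only feasible offers. We show that no method does all three for general best-responding users.

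Optimization with decision-dependent distributions [4], [5] mostly concerns convergence to equilibria, without feasibility of the iterates. The closest lower bounds come from safe learning. Linear bandits with stage-wise constraints pay polynomially for a small safety gap [6], and there are conditions under which safety forces linear regret [7], [8]. These results do not settle our setting, where safe learning is possible and the question is its cost. To our knowledge, no lower bound on the number of plays was available for flexible optimization.

Our contributions are the following.

**[C1]** For $n\ge3$ correlated users, risk $\delta\le1/25$ and one balance constraint, we prove that feasible iterates cost $\Omega_n(\delta^{-1}\varepsilon^{-(n-1)})$ plays at small margin $\varepsilon$. Before then, the offered flexibility is likely to stay within a factor $9n$ of the robust optimum. Tolerating $1/(10\delta)$ infeasible offers does not help.

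**[C2]** For odd $n\ge41$ and the same risks, we give a polyhedral example with absolute constants. It requires $(c/\varepsilon)^{\Omega(n)}$ plays to gain more than a constant factor over the robust solution.

**[C3]** We show that an exhaustive search with robustly feasible offers attains the exponent $n-1$ for every closed convex set with a point of margin $\varepsilon$ in the decision range. The dependence on $1/\varepsilon$ becomes polylogarithmic if infeasible offers are allowed or if the users are independent.

The lower bounds use Le Cam's two-point method in a form close in spirit to [8]. They also use laws with equal low-order marginals [9], [12], and polynomials with a high-order zero at one [10], [11]. The new step is to build users for whom every feasible offer is narrow, while narrow offers almost never reveal whether a wide one is feasible.

## II. PROBLEM FORMULATION

### A. Offers and best responses

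Let $X\subseteq\mathbb R^n$ be closed and convex, and normalize each user's decision range to $[0,1]$. An *offer* $y=(x,\beta)$, with $\beta\ge0$, gives user $i$ the interval
$$I_i=[x_i-\beta_i,\,x_i+\beta_i]\subseteq[0,1].$$
The *full offer* has $I_i=[0,1]$ for all $i$.

The users have ideal decisions $\theta\in\mathbb R^n$ with joint law $P$. User $i$ picks the point $v_i(y,\theta)$ of $I_i$ closest to $\theta_i$. This is the best response for any discomfort that increases strictly on moving away from $\theta_i$. In the notation of [1],
$$v_i=x_i+\beta_i z_i,\qquad z_i=\left[\frac{\theta_i-x_i}{\beta_i}\right]_{-1}^{+1},\tag{1}$$
where the brackets denote clipping, and $z_i=\operatorname{sign}(\theta_i-x_i)$ if $\beta_i=0$. We write $\mathcal D_P(y)$ for the law of $z$. The users do not coordinate, but their ideals may be correlated.

For a margin $\varepsilon\ge0$, define
$$X_\varepsilon=\{v:\ v+[-\varepsilon,\varepsilon]^n\subseteq X\},\qquad R_\varepsilon(y)=\mathbb P_{\theta\sim P}[v(y,\theta)\notin X_\varepsilon].$$
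The set $X_\varepsilon$ is convex. For a continuous cost $g$, the stochastic problem $\mathsf P_{2,\mathrm s}$ of [1] reads
$$\min_y\ g(y)\qquad\text{subject to}\quad R_0(y)\le\delta.\tag{2}$$
An offer is *feasible* if it satisfies this constraint, and *robust* if $\prod_i I_i\subseteq X$. An *$\varepsilon$-solution* is a feasible offer $y$ such that $g(y)\le g(y')$ whenever $R_\varepsilon(y')\le\delta/2$.

**Example 1.** Consider $n$ charging points whose total consumption must track a contracted amount:
$$X=\Big\{v:\ \Big|\sum_{i=1}^n v_i-\frac n3\Big|\le r\Big\}.\tag{3}$$
For small $r$, the best robust offer has total flexibility $\sum_i\beta_i=r$. If a nearly fixed demand merely moves between the charging points, the full offer may be feasible, with flexibility $n/2$. The operator must find out whether this is so. $\diamond$

### B. Plays and feasible iterates

An algorithm knows $X,g,\delta,\varepsilon$, but not $P$. In each of $T$ plays it makes an offer $y_t$ and observes a fresh answer $z_t\sim\mathcal D_P(y_t)$, as in the stochastic primal-dual method of [1]. It then outputs a final offer. It may be adaptive, randomized and computationally unbounded.

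A run is *$V$-safe* if its output is feasible and at most $V$ of the played offers are infeasible. The case $V=0$ means that all iterates are feasible for (2). This requirement concerns each offer, and is stronger than a bound on the average frequency of violations.

## III. LOWER BOUNDS

Given a scale $r$, call an offer *narrow* if $\beta_i\le9r$ for all $i$.

### A. One balance constraint

**Theorem 1.** *Let $n\ge3$, $0<\delta\le1/25$ and $0<r\le1/(200n^2)$. Let $X$ be given by (3), and set*
$$\varepsilon=\frac r{8n^3},\qquad p=(132\,nr)^{n-1}.$$
*There are two laws $P,Q$ with the following properties.*

*(a) Under $P$, the full offer has $R_\varepsilon=0$.*

*(b) Suppose that an algorithm with $T$ plays is $V$-safe under $Q$ with probability at least $1-\alpha$. Then under $P$, with probability at least*
$$1-\alpha-\tfrac52\,\delta\,(V+Tp),\tag{4}$$
*its output and all but at most $V$ of its played offers are narrow.* $\diamond$

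*Proof.* See Appendices A and B. ∎

Under $P$, the users could be left entirely free and would never violate the constraint. An algorithm that must also be safe under $Q$ needs on the order of $1/(\delta p)$ plays to act on this, even if it knows that the law is either $P$ or $Q$.

Each law has two components. A common component makes intervals of intermediate width infeasible. A hidden component makes wide intervals infeasible under $Q$, yet any $n-1$ users have the same joint law under $P$ and $Q$. A narrow offer can therefore reveal a difference only when all ideals fall near the offered intervals at once.

### B. A margin independent of the number of users

Theorem 1 needs a margin that is polynomially small in $n$. With more constraints, we can remove this restriction at the price of a smaller exponent.

**Theorem 2.** *Let $C_0=2\cdot10^5$. Let $n\ge41$ be odd, $0<\delta\le1/25$ and $0<\varepsilon\le1/C_0$. There are a polyhedron $X$, admitting a robust offer with all $\beta_i=\varepsilon$, and two laws $P,Q$ for which (a) and (b) of Theorem 1 hold with*
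$$r=24\,\varepsilon,\qquad p=(C_0\varepsilon)^{(n-1)/40}.\qquad\diamond$$

*Proof.* See Appendices A and C. ∎

Here a narrow offer has $\beta_i\le216\,\varepsilon$, while the optimum under $P$ for the cost $-\sum_i\beta_i$ has $\beta_i=1/2$. We have not optimized the constants.

### C. Relation to the assumptions of Flex-O

In both theorems, $\mathcal D_P$ and $\mathcal D_Q$ are Lipschitz in the Wasserstein-1 distance, as in Assumption 1(c) of [1], with constant $\sqrt{5n}/(2\varepsilon)$. In Theorem 1 we also have
$$W_1(\mathcal D_P(y),\mathcal D_Q(y))\le40\,n^2r\quad\text{for every offer }y.\tag{5}$$
Both facts are checked in Appendix E.

Thus the operator may hold $\mathcal D_P$ as its model, together with the misspecification bound $B=40n^2r$ of Assumption 2 in [1]. Take $T=V=0$ in Theorem 1. Any replacement for the guarding step that is always feasible under this assumption gives at most $9n$ times the robust flexibility, even when the model is exact. The available gain, $n/(2r)$, is unbounded as $r\to0$.

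We do not claim that the examples satisfy the contraction condition of [1]. The convergence theorems there concern equilibria of a smooth surrogate and are not contradicted. Our results limit their extension to feasible iterates for users of the form (1).

## IV. MATCHING ALGORITHMS

Divide $[0,1]$ into $m=\lceil2/\varepsilon\rceil$ equal cells, closed on the left, with the last also closed on the right. Let $q(t)\in\{1,\dots,m\}$ be the cell index of the point of $[0,1]$ closest to $t$. Apply $q$ coordinatewise, and put
$$W=q(X_\varepsilon\cap[0,1]^n),\qquad \rho(y)=\mathbb P[q(v(y,\theta))\notin W].$$
Two offers belong to the same *class* if their interval endpoints have the same cell indices. We will see that $\rho$ is constant on classes and that $R_0\le\rho\le R_\varepsilon$. Consider the following workflow.

---

**Exhaustive search with robust offers**

1. At each play, draw $a\in\{1,\dots,m\}^{n-1}$ uniformly, and let $W_a$ consist of the points of $W$ whose first $n-1$ coordinates equal $a$.
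2. Offer the union of the closed grid cells whose indices are within $\ell_\infty$-distance one of $W_a$. If $W_a$ is empty, offer a single point of $X\cap[0,1]^n$.
3. For each class, determine from the answer whether its offers would have given $q(v(y,\theta))\in W_a$.
4. Estimate $1-\rho$ by $m^{n-1}$ times the frequency of this event. Accept the classes whose estimated $\rho$ is at most $3\delta/4$.
5. **Output:** a minimizer of $g$ over the closure of the accepted offers, or any offer if none is accepted.

---

**Theorem 3.** *Let $\varepsilon,\delta,\alpha\in(0,1/2]$, let $g$ be continuous, and let $X$ be closed and convex with $X_\varepsilon\cap[0,1]^n\ne\emptyset$. Put $\Lambda=n\log(1/\varepsilon)+\log(1/\alpha)$. An $\varepsilon$-solution can be found with probability at least $1-\alpha$ using:*

*(a) $O(\lceil2/\varepsilon\rceil^{n-1}\delta^{-2}\Lambda)$ plays of robust offers, for every law;*

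*(b) $O(\delta^{-1}\Lambda)$ plays of possibly infeasible offers, for every law;*

*(c) $O\big(n^4\delta^{-3}\log^2\frac n{\varepsilon\delta\alpha}\big)$ plays of robust offers, if the ideals are independent.*

*The implied constants are absolute.* $\diamond$

*Proof.* See Appendix D. Part (b) is a standard sample approximation argument (cf. [13]), and part (c) uses noisy bisection (cf. [14]). ∎

Let $T^\star(n,\varepsilon,\delta)$ be the least $T$ with the following property. For every $X$ and $g$ as in Theorem 3, there is an algorithm with $T$ plays that, under every law, is $0$-safe and outputs an $\varepsilon$-solution with probability at least $0.9$.

**Corollary 1.** *For $n\ge3$, $0<\delta\le1/25$ and $0<\varepsilon\le1/(1600n^5)$,*
$$\frac1{5\delta}\left(\frac1{1056\,n^4\varepsilon}\right)^{n-1}\le T^\star\le O\!\left(\frac n{\delta^2}\left\lceil\frac2\varepsilon\right\rceil^{n-1}\log\frac1\varepsilon\right).$$
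*For odd $n\ge41$, $0<\delta\le1/25$ and $0<\varepsilon\le1/C_0$,*
$$T^\star\ge\frac1{5\delta}\,(C_0\varepsilon)^{-(n-1)/40}.$$
*Both lower bounds persist if $V\le1/(10\delta)$ infeasible played offers are tolerated.* $\diamond$

*Proof.* The upper bound is Theorem 3(a). For the lower bounds, take $g=-\sum_i\beta_i$ and apply Theorem 1 with $r=8n^3\varepsilon$, or Theorem 2. Under $P$, the only $\varepsilon$-solution is the full offer, which is not narrow. Hence (4), with $\alpha=0.1$, is at most $0.1$. Since $\frac52\delta V\le0.25$, we get $T\ge0.22/(\delta p)$. ∎

## V. CONCLUSIONS

For a fixed number $n\ge3$ of correlated best-responding users and a fixed risk at most $1/25$, keeping all iterates feasible raises the worst-case number of plays from $O(\log(1/\varepsilon))$ to $\varepsilon^{-(n-1)}$, up to a logarithmic factor. Exhaustive search with robust offers is therefore essentially optimal. Faster methods must tolerate infeasible offers or use more structure, such as independence.

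The logarithmic gap and the sharp dependence on $n$ and $\delta$ remain open. So do larger risks, including the value $\delta=0.2$ used in the experiments of [1].

## REFERENCES

[1] A. Simonetto, "Flexible optimization for cyber-physical and human systems," arXiv:2403.03847, 2024.

[2] M. Inoue and V. Gupta, "'Weak' control for human-in-the-loop systems," *IEEE Control Systems Letters*, 2019.

[3] A. Mishra, A. R. Hota, G. Lankeshwara, R. Sharma, W. Tushar, and P. Bajpai, "Prosumer-centric flexible dynamic operating envelopes for low-voltage distribution networks," arXiv:2607.25328, 2026.

[4] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *ICML*, 2020.

[5] K. Wood and E. Dall'Anese, "Stochastic saddle point problems with decision-dependent distributions," *SIAM Journal on Optimization*, 2023.

[6] A. Pacchiano, M. Ghavamzadeh, and P. Bartlett, "Contextual bandits with stage-wise constraints," arXiv:2401.08016, 2024.

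[7] K. Sridharan and S. W. W. Yoo, "Online learning with unknown constraints," arXiv:2403.04033, 2024.

[8] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[9] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," *CRYPTO*, 2016.

[10] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[11] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proceedings of the London Mathematical Society*, 1999.

[12] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *Journal of Algorithms*, 1986.

[13] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM Journal on Optimization*, 2008.

[14] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," *SODA*, 2007.

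## APPENDIX A: TWO COMMON LEMMAS

Put $\kappa=5\delta/2\le1/10$. Both constructions have the form
$$P=(1-\kappa)G+\kappa H_0,\qquad Q=(1-\kappa)G+\kappa H_1.\tag{6}$$
Call an interval *narrow* if its length is at most $18r$, and *wide* if its length is at least $1-18r$. In both theorems $r\le1/1800$. The two cases are therefore exclusive, and every wide interval contains $[1/12,7/12]$.

**Lemma 1.** *Suppose that every offer feasible under $Q$ is narrow. Suppose also that $\mathcal D_{H_0}(y)$ and $\mathcal D_{H_1}(y)$ are within total variation distance $p$ for every narrow $y$. Then property (b) of Theorem 1 holds.*

*Proof.* Let $E$ be the event that the output and all but at most $V$ played offers are narrow. Under $Q$, it has probability at least $1-\alpha$.

Run the algorithm under $P$ and $Q$ with the same internal randomness. While the histories agree, couple the next answers maximally. By (6), they differ with conditional probability at most $\kappa p$ for a narrow offer, and at most $\kappa$ for any offer.

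Stop just before a $(V+1)$st non-narrow offer is answered, or after $T$ answers. The probability of a disagreement before stopping is at most $\kappa V+\kappa pT$. Without a disagreement, $E$ holds in both runs or in neither. ∎

Let $S$ be the set of the ten points of $\{0,\frac13,\frac23,1\}^3$ whose coordinates sum to one. Write $\Pi_I$ for projection onto an interval $I$.

**Lemma 2.** *Let $I_1,I_2,I_3\subseteq[0,1]$ be closed intervals. If the values of $\sum_{i=1}^3\Pi_{I_i}(\theta_i)$ for $\theta\in S$ differ by at most $3r$, then the three intervals are all narrow or all wide.*

*Proof.* For $a\in\{0,1,2\}$, let
$$\ell_i(a)=\Pi_{I_i}\big(\tfrac{a+1}3\big)-\Pi_{I_i}\big(\tfrac a3\big).$$
This is the length of $I_i\cap[\frac a3,\frac{a+1}3]$.

For $i\ne j$, compare the two points of $S$ with $(\theta_i,\theta_j)=(\frac{a+1}3,0)$ and $(\frac a3,\frac13)$. Their third coordinates agree, so $|\ell_i(a)-\ell_j(0)|\le3r$. Given two of the nine numbers $\ell_i(a)$, choose $j$ different from both of their user indices. It follows that they differ by at most $6r$.

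The interval $I_1$ either meets one of the outer thirds in length zero or contains the middle third. So the nine numbers are all at most $6r$, or all at least $\frac13-6r$. Summing over $a$ gives the claim. ∎

## APPENDIX B: PROOF OF THEOREM 1

### 1. Two laws that no $n-1$ users can distinguish

Put $L=8(n-1)^2$ and $M=8nL$.

**Lemma 3.** *There are laws $\pi_0,\pi_1$ on*
$$\Big\{\sigma\in\mathbb Z^n:\ 0\le\sigma_i\le M\ \text{for }i<n,\quad 0\le\sum_{i=1}^n\sigma_i\le L\Big\}$$
*that agree on every set of $n-1$ coordinates and satisfy*
$$\pi_0\Big[\sum_i\sigma_i=0\Big]=0,\qquad \pi_1\Big[\sum_i\sigma_i=0\Big]\ge\frac12.$$

*Proof.* For a polynomial, let $\|\cdot\|$ be the sum of the absolute values of its coefficients.

Take the $n$ nodes $t_0=1$ and $t_j=8j^2$ for $1\le j\le N:=n-1$. Let $c_j$ be the Lagrange weights for evaluation at zero, so that $\phi(0)=\sum_jc_j\phi(t_j)$ whenever $\deg\phi\le N$. Applying this identity to falling factorials shows that
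$$f(\xi)=1-\sum_{j=0}^Nc_j\xi^{t_j}$$
is divisible by $(1-\xi)^n$. For $j\ge1$,
$$|c_j|=\frac1{8j^2-1}\prod_{\substack{1\le l\le N\\ l\ne j}}\frac{l^2}{|l^2-j^2|}
=\frac1{8j^2-1}\cdot\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le\frac2{7j^2}.$$
Thus $\sum_{j\ge1}|c_j|<1/2$. Since $\sum_jc_j=1$, we obtain $\|f\|\le3$.

Dividing by $1-\xi$ a polynomial that vanishes at one replaces its coefficients by their partial sums. As $\deg f\le L$,
$$\|f/(1-\xi)^k\|\le3L^k\qquad(0\le k\le n).\tag{7}$$

Let $U(\omega)=(1+\omega+\dots+\omega^{M-1})/M$, and define the polynomial
$$F(\xi,\omega)=\frac{f(\xi)}{(1-\xi)^{n-1}}\prod_{i<n}(1-\xi\omega_i)\,U(\omega_i).\tag{8}$$
Using $1-\xi\omega_i=(1-\omega_i)+(1-\xi)\omega_i$, we get
$$F=\sum_{J\subseteq\{1,\dots,n-1\}}\frac{f(\xi)}{(1-\xi)^{|J|}}\prod_{i\in J}\frac{1-\omega_i^M}M\prod_{i<n,\ i\notin J}\omega_iU(\omega_i).$$
So $F$ has degree at most $L$ in $\xi$ and at most $M$ in each $\omega_i$. By (7),
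$$\|F\|\le3(1+2L/M)^{n-1}\le3e^{1/4}<4.$$

Define a signed measure $\mu$ on $\mathbb Z^n$ by
$$F=\sum_\sigma\mu(\sigma)\,\xi^{\sigma_n}\prod_{i<n}(\xi\omega_i)^{\sigma_i}.$$
The exponent of $\xi$ is $\sum_i\sigma_i$, so $\mu$ has the required support. By (8), $F$ vanishes when $\xi=1$ and when $\xi\omega_i=1$. Therefore summing $\mu$ over any one coordinate, with the others fixed, gives zero.

The positive and negative parts of $\mu$ consequently have the same marginals on every $n-1$ coordinates, and the same mass, which is less than $2$. Finally, $F(0,\omega)=\prod_iU(\omega_i)$. Hence $\mu$ is nonnegative on $\{\sum_i\sigma_i=0\}$ and has mass one there. Let $\pi_1$ and $\pi_0$ be the normalized positive and negative parts, respectively. ∎

### 2. The construction

*The common component $G$.* Form $\lfloor n/3\rfloor$ disjoint consecutive triples of users, starting from the first user or from the last, with probability $1/2$ each. Every user belongs to a triple in at least one of these two families. Give the triples independent uniform values in $S$, and give leftover users the value $1/3$. This grid point has total $n/3$. Add independent uniform noise on $[-\varepsilon,\varepsilon]^n$.

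*The hidden components $H_b$, $b\in\{0,1\}$.* Let $a_1,\dots,a_{n-1}$ be independent and uniform on $[0,1/6]$, and let $a_0=a_n=0$. Put
$$u_i=\tfrac13+a_i-a_{i-1}.$$
Then $u\in[1/6,1/2]^n$ and $\sum_iu_i=n/3$. Draw $\sigma\sim\pi_b$ independently. With $h=2r/L$ and $e_n$ the last unit vector, set
$$\theta=u+h\sigma-\tfrac12h(L+1)\,e_n.$$
It follows that
$$\sum_i\theta_i-\frac n3=h\Big(\sum_i\sigma_i-\frac{L+1}2\Big).\tag{9}$$

For $i<n$, we have $0\le\theta_i-u_i\le hM=16nr$. By (9),
$$|\theta_n-u_n|\le2r+16n(n-1)r\le16n^2r<1/12.$$
So $\theta\in[1/12,7/12]^n$ under both hidden laws, and wide intervals never clip it.

### 3. The full offer has margin $\varepsilon$ under $P$

A point belongs to $X_\varepsilon$ exactly when its total is within $r-n\varepsilon$ of $n/3$. Under $G$, the total of the choices is within $n\varepsilon\le r/2$ of $n/3$. Under $H_0$, we have $1\le\sum_i\sigma_i\le L$, so (9) has absolute value at most $r-r/L\le r-n\varepsilon$. This proves (a).

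### 4. Every offer feasible under $Q$ is narrow

Fix an offer feasible under $Q$. Suppose that a triple in one of the two families violates the hypothesis of Lemma 2. Under $G$, condition on that family and on the grid values outside the triple. Two of the ten points of $S$ give noise-free totals of the choices that differ by more than $3r$. One of these totals is more than $3r/2$ from $n/3$.

Projection is nonexpansive, so the noise changes the total by at most $n\varepsilon\le r/2$. The risk under $Q$ is then at least
$$(1-\kappa)\cdot\tfrac12\cdot\tfrac1{10}\ge0.045>\delta,$$
a contradiction. Thus every interval is narrow or wide. Let $J$ be the set of users with wide intervals.

If $J$ contains all users, then $v=\theta$ under $H_1$. With probability at least $1/2$, we have $\sum_i\sigma_i=0$, and (9) equals $-r-h/2$. The risk is at least $\kappa/2>\delta$.

If $J$ is nonempty and proper, there is an $i<n$ such that exactly one of $i,i+1$ belongs to $J$. The variable $a_i$ has coefficient $\pm1$ in $\sum_{j\in J}\theta_j$, so this sum has density at most $6$ under $H_1$. Each remaining user chooses within $9r$ of the center of their interval. Hence $v\in X$ requires $\sum_{j\in J}\theta_j$ to lie in a fixed interval of length $2(r+9nr)$. This has probability at most $120nr\le1/5$. The risk is at least $4\kappa/5>\delta$.

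Therefore $J$ is empty.

### 5. Narrow offers reveal little

Fix a narrow offer. Given $u$, call a user $i<n$ *exposed* if $[u_i,u_i+16nr]$ meets $I_i$.

If some user $i<n$ is not exposed, then $\theta_i$ lies strictly on a side of $I_i$ determined by $u$. The entire answer $z$ is then a function of $u$ and $(\sigma_j)_{j\ne i}$. By Lemma 3, its conditional law given $u$ is the same under $H_0$ and $H_1$.

Exposure requires $u_i$ to lie in a fixed interval of length at most $18r+16nr\le22nr$. Given $a_1,\dots,a_{i-1}$, the variable $u_i$ has density at most $6$. All $n-1$ users are therefore exposed with probability at most $(132nr)^{n-1}=p$. This bounds the total variation distance between the two answer laws, and Lemma 1 proves (b). ∎

## APPENDIX C: PROOF OF THEOREM 2

Write $n=2N+1$, so that $N\ge20$, and put $k=\lfloor N/20\rfloor$.

### 1. The sign laws

We use the Gilbert–Varshamov construction. Let $D=\sum_{j<k}\binom Nj$, and choose $d$ with $D<2^d\le2D$. Choose $b_1,\dots,b_N\in\mathbb F_2^d$ successively, each different from all sums of at most $k-1$ earlier vectors. Any $k$ of these vectors are linearly independent.

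Let $\pi_0$ be the law of $((-1)^{\langle a,b_j\rangle})_{j\le N}$ for uniform $a\in\mathbb F_2^d$, and let $\mathcal C$ be its support. Let $\pi_1$ be uniform on $\{-1,1\}^N$. The two laws agree on every $k$ coordinates. In particular, $\pi_0$ has mean zero, so $0\in\operatorname{conv}\mathcal C$. Also,
$$|\mathcal C|\le2(eN/k)^k\le2(20e)^{N/20}\le2e^{N/5}.$$

Put $K=\operatorname{conv}\mathcal C+[-\frac14,\frac14]^N$. If a sign vector $\sigma$ belongs to $K$, then $\langle\sigma,c\rangle\ge3N/4$ for some $c\in\mathcal C$. Hoeffding's inequality and a union bound give
$$\pi_1(K)\le2e^{N/5-9N/32}<\tfrac12.\tag{10}$$

### 2. The construction

For $1\le j\le N$, let window $j$ consist of users $2j-1,2j,2j+1$. Define
$$s_j(v)=v_{2j-1}+v_{2j}+v_{2j+1}-1,\qquad X=\{v:\ s(v)\in rK\}.$$
Changing each coordinate by at most $\varepsilon$ changes each $s_j$ by at most $3\varepsilon=r/8$. In particular, the offer with $x_i=1/3$ and $\beta_i=\varepsilon$ is robust.

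*The common component $G$.* Draw the first window uniformly from $S$. Draw each later window uniformly among the points of $S$ that agree with the previous window at their shared user. Since $S$ is invariant under coordinate permutations, every window is uniform on $S$. Add independent uniform noise on $[-\varepsilon,\varepsilon]^n$.

*The hidden components $H_b$.* Draw the odd coordinates of $u$ independently and uniformly from $[1/4,5/12]$, and set $u_{2j}=1-u_{2j-1}-u_{2j+1}$. Draw $\sigma\sim\pi_b$ independently. Let $\theta$ agree with $u$ on the odd coordinates, and put $\theta_{2j}=u_{2j}+r\sigma_j$. Then $\theta\in[1/12,7/12]^n$ and $s(\theta)=r\sigma$.

Consider the full offer. Under $G$, every point within $\ell_\infty$-distance $\varepsilon$ of the choice has $\|s\|_\infty\le r/4$. Under $H_0$, every such point has $s\in r\mathcal C+[-r/8,r/8]^N$. In both cases the point belongs to $X$, which proves (a).

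### 3. Every offer feasible under $Q$ is narrow

Every point of $X$ satisfies $|s_j|\le5r/4$. If window $j$ violates the hypothesis of Lemma 2, one of its ten grid values gives $|s_j(v)|>3r/2-r/8>5r/4$, whatever the noise. The risk is then at least $(1-\kappa)/10>\delta$.

In a feasible offer, each window is therefore entirely narrow or entirely wide. Consecutive windows overlap, so all intervals have the same type. If all are wide, (10) gives a risk of at least $\kappa/2>\delta$. Hence all are narrow.

### 4. Narrow offers reveal little

Fix a narrow offer. Call $j$ *exposed* if $[u_{2j}-r,u_{2j}+r]$ meets $I_{2j}$. Given $u$, the answer depends only on the signs $\sigma_j$ with $j$ exposed. If there are at most $k$ of them, its conditional law is the same under $H_0$ and $H_1$.

The variables $u_1,u_3,\dots,u_{2j-1}$ determine which earlier indices are exposed. Given these variables, $u_{2j}$ has density at most $6$, so $j$ is exposed with conditional probability at most $6\cdot20r=2880\varepsilon$. The probability that more than $k$ indices are exposed is thus at most
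$$\binom N{k+1}(2880\varepsilon)^{k+1}\le(20e\cdot2880\,\varepsilon)^{k+1}\le(C_0\varepsilon)^{N/20}=p.$$
Lemma 1 proves (b). ∎

## APPENDIX D: PROOF OF THEOREM 3

We first record three properties of the grid.

*(i) The intersection of $W$ with any axis-parallel line consists of consecutive indices, as does each coordinate projection of $W$.* Indeed, $X_\varepsilon\cap[0,1]^n$ is convex, and so is its intersection with any column of cells. The projections of these sets onto an axis are intervals.

*(ii) A closed cell whose index is within $\ell_\infty$-distance one of $W$ lies in $X$.* Each of its points is within $2/m\le\varepsilon$ of a point of $X_\varepsilon$. Together with the definition of $W$, this gives $R_0\le\rho\le R_\varepsilon$.

*(iii) For a nondecreasing map $\psi$, the value $\psi(v_i)$ is the median of $\psi(x_i-\beta_i)$, $\psi(\theta_i)$ and $\psi(x_i+\beta_i)$.* Taking $\psi=q$ shows that $q(v(y,\theta))$ depends only on $q(\theta)$ and the class of $y$. There are at most $m^{2n}$ classes.

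It suffices to accept every class with $\rho\le\delta/2$ and no class with $\rho>\delta$. The accepted offers are then feasible and include all offers with $R_\varepsilon\le\delta/2$, of which there is at least one. Since $X$ is closed and $v$ is continuous in $y$, Fatou's lemma shows that $R_0$ is lower semicontinuous. The closure of the accepted offers is therefore compact and feasible, and minimizing $g$ over it gives an $\varepsilon$-solution.

**Part (a).** By (i) and (ii), step 2 of the workflow makes a robust offer. If $W_a$ is nonempty, it is a product of index intervals $J_i$. Let $\psi_i$ be $q$ followed by clipping to $[\min J_i-1,\max J_i+1]$.

The offered interval contains the cells in $J_i$ and their neighbors. Hence $\psi_i(\theta_i)$ equals $\psi_i$ of the observed choice. By (iii), the answer determines, for every class, whether $q(v(y,\theta))\in W_a$. This justifies step 3.

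For each class, these indicators are independent across plays, with mean $(1-\rho)/m^{n-1}$. By Bernstein's inequality and a union bound over the classes, $O(m^{n-1}\delta^{-2}\Lambda)$ plays estimate all values of $\rho$ within $\delta/4$, with probability at least $1-\alpha$.

**Part (b).** Play the full offer, which reveals $q(\theta)$. Accept a class if the observed frequency of $q(v(y,\theta))\notin W$ is at most $3\delta/4$. By the multiplicative Chernoff bounds, a class with $\rho\le\delta/2$ or $\rho>\delta$ is misclassified with probability $e^{-\Omega(\delta T)}$. A union bound gives the claim.

**Part (c).** Now let $J_i$ be the projection of $W$ onto coordinate $i$. Define $\psi_i$ as above, put $\tau_i=\psi_i(\theta_i)$, and let $F_i$ be the distribution function of $\tau_i$.

For a fixed offer, (iii) shows that the event $q(v)\in W$ depends only on $\tau$. By (i), its sections in each coordinate are intervals. We can therefore replace the independent marginals one at a time. Replacing each $F_i$ by a distribution function $\tilde F_i$ changes $\rho$ by at most
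$$2\sum_i\|F_i-\tilde F_i\|_\infty.\tag{11}$$

For $j\in J_i$, choose a point of $W$ with $i$th coordinate $j$, and offer its cell together with the neighboring cells. This robust offer reveals whether $q(\theta_i)$ is below, equal to or above $j$. We can thus sample $F_i$ at every index from $\min J_i-1$ to $\max J_i$. At the other indices its value is known to be zero or one.

Put $\gamma=1/\lceil24n/\delta\rceil$. For each user and each level $t\in\{\gamma,2\gamma,\dots,1\}$, use bisection to find an index $j_t$ whose estimates satisfy
$$\hat F_i(j_t-1)<t\le\hat F_i(j_t).$$
This takes $A=O(n\gamma^{-1}\log m)$ evaluations in total. With $O(\gamma^{-2}\log(A/\alpha))$ fresh plays per evaluation, all estimates are accurate within $\gamma$, with probability at least $1-\alpha$.

On this event, choose any distribution function $\tilde F_i$ on the same index range that is within $\gamma$ of all the estimates. One exists, since $F_i$ qualifies. For an index $j$, let $t$ be the smallest level with $j_t>j$. Monotonicity places both $F_i(j)$ and $\tilde F_i(j)$ in $[t-2\gamma,t+\gamma]$. If there is no such level, both are at least $1-\gamma$.

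Thus $\|F_i-\tilde F_i\|_\infty\le3\gamma$, and (11) is at most $6n\gamma\le\delta/4$. Accept the classes whose value of $\rho$ under the estimated product law is at most $3\delta/4$. Multiplying the number of evaluations by the plays per evaluation gives the stated bound. ∎

## APPENDIX E: THE WASSERSTEIN BOUNDS

In both constructions, every marginal of $G$ has density at most $1/(2\varepsilon)$. Every marginal of $H_0$ and $H_1$ has density at most $6\le1/(2\varepsilon)$.

Write $z(t;x,\beta)$ for the scalar response (1) to the ideal $t$. Direct integration gives
$$\int_{\mathbb R}|z(t;x,\beta)-z(t;x',\beta')|\,dt\le2|x-x'|+|\beta-\beta'|.\tag{12}$$
Use the same $\theta$ for two offers, and bound the Euclidean norm by the $\ell_1$ norm. By (12) and the Cauchy–Schwarz inequality,
$$W_1(\mathcal D_P(y),\mathcal D_P(y'))\le\frac{\sqrt{5n}}{2\varepsilon}\,\|y-y'\|_2,$$
and the same bound holds for $Q$.

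For (5), couple $P$ and $Q$ with the same mixture component, the same sample of $G$ and the same $u$. Draw the two vectors $\sigma$ independently of $u$. In the hidden component, the ideals differ by at most $16nr$ in each of the first $n-1$ coordinates. By (9), they differ by at most $2r+16n(n-1)r$ in the last. These bounds sum to at most $32n^2r$.

Each $u_i$ has density at most $6$. Conditioning on the two vectors $\sigma$ and applying (12), we obtain
$$W_1(\mathcal D_P(y),\mathcal D_Q(y))\le\kappa\cdot6\cdot2\cdot32n^2r\le40n^2r.\qquad∎$$
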